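# Exact equivalences between smooth entropies in purified distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypothesis testing relative entropy is known to be exactly equivalent to a modified smooth max-relative entropy. We ask whether the conventional smooth max-relative entropy has such a partner, and show that it does: the smooth min-relative entropy. We work in finite dimensions and smooth over subnormalised states in purified distance. The smooth sandwiched Rényi divergences of orders $\alpha>1$ and $\beta<1$ with $1/\alpha+1/\beta=2$ are then explicit transforms of one another, also when the second argument is optimised over a compact convex set. In particular, the smooth conditional min- and max-entropies of any state determine each other exactly. We deduce the optimal additive constant between any two such divergences, for all orders in $[\frac12,1)\cup(1,\infty]$ and all smoothing parameters in $[0,1)$. For the same orders, this smoothing commutes with optimisation over measurements. Finally, these divergences neither determine the hypothesis testing relative entropy nor are determined by it, and there is a qutrit pair whose smooth max-relative entropy, as a function of the smoothing parameter, is not a limit of classical ones.

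## I. Introduction

One-shot information theory uses several smooth entropies, and most of its arguments convert one into another at some point. The conversions are inequalities. They change the smoothing parameter and add an error term, and one expects a little information to be lost each time.

Regula, Lami and Datta [1] found a case where nothing is lost. The hypothesis testing relative entropy $D_H^\varepsilon$ and the modified max-relative entropy $\widetilde D_{\max}^\varepsilon$, viewed as functions of $\varepsilon$, can each be recovered from the other by a one-parameter optimisation. Those authors also identified $\widetilde D^\varepsilon_{\max}$ as a measured quantity, and observed that their equivalence does not cover the conventional smooth max-relative entropy. Does the conventional quantity have an exact partner of its own?

We answer this for the purified distance, which is the distance used in the standard smooth min- and max-entropies [2, 3]. The closest earlier results are inequalities. Tomamichel [3, Ch. 6] showed that, for $\theta+\phi<\pi/2$,
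$$
H_{\min}^{\sin\phi}(A|B)\le H_{\max}^{\sin\theta}(A|B)+\log\frac1{\cos^2(\theta+\phi)}. \tag{1}
$$
A version for relative entropies is in [4, Lemma III.8], and the underlying fidelity bounds for Rényi divergences are in [5, 6]. Bounds in the reverse direction appear in [7, 8]. We show that (1) becomes an identity for *every* state once either angle is optimised. To our knowledge this has not been noticed before.

## II. Summary of main results

Let $D_a^\varepsilon$ be the sandwiched Rényi divergence of order $a$, smoothed over subnormalised states in purified distance, and put
$$
\ell(\theta):=\log\frac1{\cos^2\theta}.
$$
Take $\alpha\in(1,\infty]$ and $\beta\in[\frac12,1)$ with $1/\alpha+1/\beta=2$. Theorem 3 states that
$$
D_\beta^{\sin\theta}=\min_\phi\Big[D_\alpha^{\sin\phi}+\tfrac{\alpha}{\alpha-1}\,\ell(\theta+\phi)\Big],\qquad
D_\alpha^{\sin\phi}=\sup_\theta\Big[D_\beta^{\sin\theta}-\tfrac{\alpha}{\alpha-1}\,\ell(\theta+\phi)\Big],
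$$
where the angles are non-negative and $\theta+\phi<\pi/2$. The second argument may be optimised over any compact convex set, so conditional entropies are included (Corollary 4).

For the trace distance, smoothing does not commute with optimisation over measurements [1, 9]. Theorem 5 shows that for the purified distance it does. In particular, $D_{\max}^\varepsilon$ equals its measured variant.

In Theorem 6 we use the equivalence to find the best state-independent constant $K$ in
$$
D_a^{\varepsilon}\le D_b^{\delta}+K
$$
for all $a,b\in[\frac12,1)\cup(1,\infty]$ and all $\varepsilon,\delta\in[0,1)$. Gour [10] obtained optimal constants of this kind for trace-distance smoothing of classical and measured divergences, compared with unsmoothed ones. Our result concerns the conventional quantum smoothing, applied on both sides. One special case strictly improves the Rényi bound on $D_{\max}^\varepsilon$ in [1].

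Section VI shows that the new equivalence is independent of the one in [1] (Proposition 9). It also shows that, unlike $D_H^\varepsilon$, the function $\varepsilon\mapsto D^\varepsilon_{\max}$ can take shapes that classical distributions cannot approximate (Theorem 10).

## III. Smooth divergences

### A. Definitions

All spaces are finite-dimensional, and $\log$ is to base 2. Throughout, $\rho$ is a normalised state and $\mathcal S$ is a non-empty compact convex set of positive semidefinite operators.

An *order* is a number $a\in[\frac12,1)\cup(1,\infty]$. Its *weight* is $r_a:=a/|a-1|\ge1$, with $r_\infty=1$. Orders $\alpha>1$ and $\beta<1$ are *conjugate* if $1/\alpha+1/\beta=2$, or equivalently if $r_\alpha=r_\beta$.

For non-zero $X\ge0$, the sandwiched Rényi divergence [11] is
$$
D_a(X\|\sigma):=\frac1{a-1}\log\operatorname{Tr}\Big(\sigma^{\frac{1-a}{2a}}X\sigma^{\frac{1-a}{2a}}\Big)^a,
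\qquad D_a(X\|\mathcal S):=\inf_{\sigma\in\mathcal S}D_a(X\|\sigma).
$$
As in [9], we do not divide by $\operatorname{Tr}X$. For $a>1$, inverses are taken on the support, and the value is $+\infty$ unless $\operatorname{supp}X\subseteq\operatorname{supp}\sigma$. The extreme orders give
$$
D_{\max}(X\|\sigma):=D_\infty(X\|\sigma)=\log\inf\{\lambda: X\le\lambda\sigma\},\qquad
D_{\min}(X\|\sigma):=D_{1/2}(X\|\sigma)=-\log F(X,\sigma),
$$
where $F(X,\sigma)=\|\sqrt X\sqrt\sigma\|_1^2$.

For $\varepsilon\in[0,1)$, the smoothing ball is
$$
\mathbb B^\varepsilon(\rho):=\{\rho'\ge0:\operatorname{Tr}\rho'\le1,\ F(\rho,\rho')\ge1-\varepsilon^2\}.
$$
The **smooth divergence** $D_a^\varepsilon(\rho\|\mathcal S)$ is the infimum of $D_a(\rho'\|\mathcal S)$ over this ball if $a>1$, and the supremum if $a<1$. It takes values in $(-\infty,+\infty]$. We abbreviate
$$
D_a[\theta]:=D_a^{\sin\theta}(\rho\|\mathcal S),\qquad\theta\in[0,\pi/2),
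$$
and call this function the **profile** of order $a$.

For $\mathcal S=\{\mathbb 1_A\otimes\sigma_B:\sigma_B\text{ a state}\}$ we recover the usual conditional entropies, $H_{\min}^\varepsilon(A|B)=-D_{\max}^\varepsilon$ and $H_{\max}^\varepsilon(A|B)=-D_{\min}^\varepsilon$.

The two quantities shown to be equivalent in [1, Theorem 4] are
$$
\begin{aligned}
D_H^\varepsilon(\rho\|\sigma)&=-\log\min\{\operatorname{Tr}M\sigma:0\le M\le\mathbb 1,\ \operatorname{Tr}M\rho\ge1-\varepsilon\},\\
\widetilde D_{\max}^\varepsilon(\rho\|\sigma)&=\log\inf\{\lambda\geq 0:\operatorname{Tr}(\rho-\lambda\sigma)_+\le\varepsilon\}.
\end{aligned}
$$

### B. Smoothing as minimisation of a norm

Regard the square matrices as a real Euclidean space with $\langle Y,Z\rangle=\operatorname{Re}\operatorname{Tr}Y^\dagger Z$. The matrix $\psi:=\sqrt\rho$ is a unit vector in this space. Define the cap
$$
\mathcal B_\theta:=\{Z:\|Z\|_2\le1,\ \langle Z,\psi\rangle\ge\cos\theta\}.
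$$

**Lemma 1.** *Let $\theta,\phi\in[0,\pi/2)$.*

*(a) The map $Z\mapsto ZZ^\dagger$ sends $\mathcal B_\theta$ onto $\mathbb B^{\sin\theta}(\rho)$.*

*(b) If $Z$ is a unit vector at angle $u$ from $\psi$, then $\min_{Y\in\mathcal B_\theta}\langle Y,Z\rangle=\cos(\min\{u+\theta,\pi\})$.*

*(c) If $Y\in\mathcal B_\theta$ and $Z\in\mathcal B_\phi$, then $\langle Y,Z\rangle\ge\cos(\theta+\phi)$.*

**Proof.** The solutions of $ZZ^\dagger=\rho'$ are $Z=\sqrt{\rho'}\,U$ with $U$ unitary. The maximum of $\langle Z,\psi\rangle$ over them is $\sqrt{F(\rho,\rho')}$, which gives (a).

The space has real dimension at least two, so each cap is the convex hull of its unit vectors. The triangle inequality for angles then gives (c) and the lower bound in (b). Equality in (b) is reached by rotating $\psi$ away from $Z$ in a plane containing both. ∎

Fix conjugate orders $\alpha,\beta$ of weight $r$, and define
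$$
N_\alpha(Z):=\inf_{\sigma\in\mathcal S}\big\|\sigma^{-\frac1{2r}}Z\big\|_{2\alpha},\qquad
N_\beta(Y):=\max_{\sigma\in\mathcal S}\big\|\sigma^{\frac1{2r}}Y\big\|_{2\beta}.
$$
The first norm is read as $+\infty$ unless the range of $Z$ lies in $\operatorname{supp}\sigma$. With $m_a(\theta):=\inf_{Z\in\mathcal B_\theta}N_a(Z)$, Lemma 1(a) gives
$$
D_\alpha[\theta]=2r\log m_\alpha(\theta),\qquad D_\beta[\theta]=-2r\log m_\beta(\theta). \tag{2}
$$

If $\mathcal S=\{\sigma\}$ and $\rho,\sigma$ are diagonal, we may restrict to diagonal $Z$, because taking the diagonal does not increase Schatten norms. The definitions then reduce to the classical ones.

Treating sandwiched divergences through weighted Schatten norms and Hölder duality is standard; see e.g. [12]. We need the following form of it.

**Lemma 2.** *The set $\mathcal C:=\{\sigma^{\frac1{2r}}K:\sigma\in\mathcal S,\ \|K\|_{2\alpha}\le1\}$ is compact and convex. Moreover, $N_\beta(Y)=\max_{Z\in\mathcal C}\langle Y,Z\rangle$, and for $t>0$ we have $N_\alpha(Z)\le t$ if and only if $Z\in t\mathcal C$.*

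**Proof.** Compactness is clear, and together with the definition of $N_\alpha$ it gives the last assertion. The formula for $N_\beta$ is the duality of Schatten norms, since $\frac1{2\alpha}+\frac1{2\beta}=1$.

For convexity, a Schur complement shows that $Z\in\mathcal C$ exactly when
$$
\begin{pmatrix}\sigma^{1/r}&Z\\ Z^\dagger&T\end{pmatrix}\ge0
\quad\text{for some }\sigma\in\mathcal S\text{ and some }T\ge0\text{ with }\|T\|_\alpha\le1.
$$
Since $r\ge1$, the map $\sigma\mapsto\sigma^{1/r}$ is operator concave. The condition is therefore preserved under convex combinations of triples $(\sigma,Z,T)$. ∎

## IV. Equivalences

### A. $D_\beta^\varepsilon$ as optimised $D_\alpha^\varepsilon$

We now show that conjugate profiles carry the same information.

**Theorem 3.** *Let $\alpha>1$ and $\beta<1$ be conjugate orders of weight $r$. For every state $\rho$, every non-empty compact convex set $\mathcal S$ of positive semidefinite operators, and all $\theta,\phi\in[0,\pi/2)$,*
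$$
D_\beta[\theta]=\min_{0\le u<\frac\pi2-\theta}\big\{D_\alpha[u]+r\,\ell(u+\theta)\big\}, \tag{3}
$$
$$
D_\alpha[\phi]=\sup_{0\le u<\frac\pi2-\phi}\big\{D_\beta[u]-r\,\ell(u+\phi)\big\}. \tag{4}
$$

The inequality (5) below is the type of bound found in [3–6]. The new content is the equality in (3) and (4).

**Proof.** Suppose that $\theta+\phi<\pi/2$. Take $Y\in\mathcal B_\theta$ and $Z\in\mathcal B_\phi$ with $N_\alpha(Z)<\infty$. By Lemmas 1 and 2,
$$
\cos(\theta+\phi)\le\langle Y,Z\rangle\le N_\beta(Y)\,N_\alpha(Z).
$$
Using (2), we obtain
$$
D_\beta[\theta]\le D_\alpha[\phi]+r\,\ell(\theta+\phi), \tag{5}
$$
which holds trivially if $D_\alpha[\phi]=\infty$. This proves "$\le$" in (3) and "$\ge$" in (4).

To complete (3), we may assume $m_\beta(\theta)>0$, since otherwise both sides are infinite by (5). The sets $\mathcal B_\theta$ and $\mathcal C$ are compact and convex, so the minimax theorem gives
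$$
m_\beta(\theta)=\max_{Z\in\mathcal C}\min_{Y\in\mathcal B_\theta}\langle Y,Z\rangle.
$$
Let $Z\neq0$ be a maximiser, and let $u$ be its angle from $\psi$. Since the value is positive, Lemma 1(b) shows that $u+\theta<\pi/2$ and
$$
m_\beta(\theta)=\|Z\|_2\cos(u+\theta).
$$
The unit vector $Z/\|Z\|_2$ lies in $\mathcal B_u$, so $m_\alpha(u)\le1/\|Z\|_2$. Hence $m_\alpha(u)\,m_\beta(\theta)\le\cos(u+\theta)$. By (2), this is "$\ge$" in (3), with the minimum attained at $u$.

To complete (4), take any $t$ with $0<t<m_\alpha(\phi)$. The compact convex sets $t\mathcal C$ and $\mathcal B_\phi$ are disjoint. Some unit vector $Y$ therefore separates them strictly:
$$
0\le t\,N_\beta(Y)<\min_{Z\in\mathcal B_\phi}\langle Y,Z\rangle.
$$
Let $u$ be the angle between $Y$ and $\psi$. By Lemma 1(b), $u+\phi<\pi/2$ and the right-hand side equals $\cos(u+\phi)$. As $Y\in\mathcal B_u$, we get $t\,m_\beta(u)<\cos(u+\phi)$, that is,
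$$
2r\log t<D_\beta[u]-r\,\ell(u+\phi).
$$
Letting $t$ increase to $m_\alpha(\phi)$ finishes the proof. ∎

The case $r=1$ with $\mathcal S=\{\mathbb 1_A\otimes\sigma_B\}$ reads as follows.

**Corollary 4.** *For every state $\rho_{AB}$ and all $\theta,\phi\in[0,\pi/2)$,*
$$
\begin{aligned}
H_{\max}^{\sin\theta}(A|B)&=\max_{0\le u<\frac\pi2-\theta}\big\{H_{\min}^{\sin u}(A|B)-\ell(u+\theta)\big\},\\
H_{\min}^{\sin\phi}(A|B)&=\inf_{0\le u<\frac\pi2-\phi}\big\{H_{\max}^{\sin u}(A|B)+\ell(u+\phi)\big\}.
\end{aligned}
$$

This differs from the familiar duality $H_{\max}^\varepsilon(A|B)=-H_{\min}^\varepsilon(A|C)$ for pure $\rho_{ABC}$ [2], because the conditioning system does not change. Combining the two gives
$$
H_{\min}^{\sin\theta}(A|C)=\min_{0\le u<\frac\pi2-\theta}\big\{\ell(u+\theta)-H_{\min}^{\sin u}(A|B)\big\}.
$$
For a pure tripartite state, the smooth min-entropies conditioned on one party thus fix those conditioned on the other.

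### B. $D_{\max}^\varepsilon$ as its own measured variant

For a finite POVM $M$, write $M(X)=(\operatorname{Tr}M_iX)_i$ and
$$
D_{a,\mathbb M}(X\|\sigma):=\sup_M D_a\big(M(X)\|M(\sigma)\big).
$$
Measured smooth max-relative entropies are defined in [1] for both distances, and evaluated there for the trace distance. The purified distance behaves differently.

**Theorem 5.** *For all states $\rho,\sigma$, every order $a$, and every $\varepsilon\in[0,1)$,*
$$
\operatorname*{opt}_{\rho'\in\mathbb B^\varepsilon(\rho)}D_{a,\mathbb M}(\rho'\|\sigma)=\sup_M D_a^\varepsilon\big(M(\rho)\|M(\sigma)\big), \tag{6}
$$
*where* opt *is the infimum for $a>1$ and the supremum for $a<1$. In particular, $D_{\max}^\varepsilon$ and $D_{\min}^\varepsilon$ equal their measured variants.*

The minimax step below comes from Jain and Nayak [13] and Anshu, Berta, Jain and Tomamichel [14]. The case $a=\infty$ is only a short step from their arguments.

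**Proof.** Put $r=r_a$ and $\mathcal X=\{X>0:\operatorname{Tr}\sigma X\le1\}$. The variational formulas of [15] can be written as
$$
\begin{aligned}
2^{D_{a,\mathbb M}(\rho'\|\sigma)/r}&=\sup_{X\in\mathcal X}\operatorname{Tr}\rho'X^{1/r}&&(a>1),\\
2^{-D_{a,\mathbb M}(\rho'\|\sigma)/r}&=\inf_{X\in\mathcal X}\operatorname{Tr}\rho'X^{-1/r}&&(a<1).
\end{aligned} \tag{7}
$$
They hold for unnormalised $\rho'$ by homogeneity, and for classical arguments $X$ can be taken diagonal. At $r=1$ they are the dual formula for $D_{\max}$ and Alberti's formula for the fidelity. Thus $D_{a,\mathbb M}=D_a$ for $a\in\{\frac12,\infty\}$, and the last claim follows from (6).

Note also that every measurement maps $\mathbb B^\varepsilon(\rho)$ into the classical ball around $M(\rho)$, by monotonicity of the fidelity.

*Case $a>1$.* The last remark gives "$\ge$" in (6). For the converse, the ball is compact and convex, and $\operatorname{Tr}\rho'X^{1/r}$ is linear in $\rho'$ and concave in $X$. Sion's theorem gives
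$$
\inf_{\rho'}\sup_X\operatorname{Tr}\rho'X^{1/r}=\sup_X\min_{\rho'}\operatorname{Tr}\rho'X^{1/r}.
$$
Fix $X=\sum_ix_iP_i$ with rank-one eigenprojections $P_i$. Let $M=(P_i)_i$ and $p=M(\rho)$, and take any $p'$ in the classical ball around $p$.

Set $Z_i=P_i\psi/\sqrt{p_i}$ if $p_i>0$, and $Z_i=P_i$ otherwise. These vectors are orthonormal, and $Z=\sum_i\sqrt{p_i'}\,Z_i$ satisfies $\langle Z,\psi\rangle=\sum_i\sqrt{p_ip'_i}$. Hence $ZZ^\dagger\in\mathbb B^\varepsilon(\rho)$ and $M(ZZ^\dagger)=p'$. It follows that
$$
\min_{\rho'}\operatorname{Tr}\rho'X^{1/r}\le\min_{p'}\sum_ip'_ix_i^{1/r}\le2^{D_a^\varepsilon(M(\rho)\|M(\sigma))/r},
$$
which proves "$\le$".

*Case $a<1$.* Given $\rho'$ and $X$ in (7), measuring in an eigenbasis of $X$ yields feasible classical variables with the same value. This proves "$\le$".

Conversely, take a POVM $M$ with $p=M(\rho)$ and $q=M(\sigma)$, a vector $p'$ in the ball around $p$, and numbers $x_i>0$ with $\sum_iq_ix_i\le1$. Let $g_i=\sqrt{p'_i/p_i}$, with $g_i=0$ if $p_i=0$. Define
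$$
G=\sum_ig_iM_i,\qquad X=\sum_ix_iM_i\in\mathcal X,\qquad\rho'=G\rho G.
$$
For any $w_i>0$, the operator $\sum_i\left(\begin{smallmatrix}w_i&g_i\\ g_i&g_i^2/w_i\end{smallmatrix}\right)\otimes M_i$ is positive semidefinite. Its Schur complement gives
$$
G\Big(\sum_iw_iM_i\Big)^{-1}G\le\sum_i\frac{g_i^2}{w_i}M_i. \tag{8}
$$
The choice $w_i=1$ shows that $\operatorname{Tr}\rho'\le1$. Since $\langle G\psi,\psi\rangle=\sum_i\sqrt{p_ip'_i}$, we have $\rho'\in\mathbb B^\varepsilon(\rho)$.

The operator Jensen inequality gives $X^{1/r}\ge\sum_ix_i^{1/r}M_i$. Applying (8) with $w_i=x_i^{1/r}$ therefore yields
$$
\operatorname{Tr}\rho'X^{-1/r}\le\sum_ip'_ix_i^{-1/r}.
$$
By (7), this proves "$\ge$". ∎

## V. Optimal bounds and relations

### A. Relating any two smooth Rényi divergences

For $R\ge r\ge1$ and $0\le x\le y<\pi/2$, define
$$
\kappa_{R,r}(x,y):=\sup_{0\le u<\frac\pi2-y}\big\{R\,\ell(u+x)-r\,\ell(u+y)\big\}.
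$$
This is finite unless $x=y$ and $R>r$. Convexity of $\ell$ gives $\kappa_{r,r}(x,y)=r\,(\ell(x)-\ell(y))$.

**Theorem 6.** *Let $a,b$ be orders with weights $r,s$, let $R=\max\{r,s\}$, and let $\theta,\phi\in[0,\pi/2)$. For all $\rho$ and $\mathcal S$,*
$$
D_a[\theta]\le D_b[\phi]+K
$$
*in each of the following cases.*

| | Orders | Angles | $K$ |
|---|---|---|---|
| (i) | $a<1<b$ | $\theta+\phi<\pi/2$ | $R\,\ell(\theta+\phi)$ |
| (ii) | $a,b>1$ | $\theta\ge\phi$ | $\kappa_{R,r}(\phi,\theta)$ |
| (iii) | $a,b<1$ | $\theta\le\phi$ | $\kappa_{R,s}(\theta,\phi)$ |
| (iv) | $b<1<a$, $\ r\ge s$ | $\theta+\phi\ge\pi/2$ | $\kappa_{r,s}(0,\phi)-r\,\ell(\theta)$ |
| (v) | $b<1<a$, $\ r\le s$ | $\theta+\phi\ge\pi/2$ | $\kappa_{s,r}(0,\theta)-s\,\ell(\phi)$ |

*Each constant is optimal, already for pairs of binary probability distributions. For angles outside the stated ranges, no finite constant is valid.*

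Write $U_r$ and $L_r$ for the profiles of the orders of weight $r$ above and below one, respectively. The proof uses two elementary lemmas.

**Lemma 7.** *At a fixed angle, $U_r$ is non-increasing in $r$ and $L_r$ is non-decreasing in $r$. For $u\le\theta$,*
$$
U_r[\theta]\le U_r[u]-r\big(\ell(\theta)-\ell(u)\big),\qquad
L_r[\theta]\ge L_r[u]+r\big(\ell(\theta)-\ell(u)\big).
$$

**Proof.** For a state $\tau$ and $c\in(0,1]$,
$$
D_a(c\tau\|\sigma)=D_a(\tau\|\sigma)+\tfrac a{a-1}\log c.
$$
The first term is non-decreasing in $a$ [11], and so is the second on either side of $a=1$. This gives the first claim. The second follows from (2) and the inclusion $\frac{\cos\theta}{\cos u}\mathcal B_u\subseteq\mathcal B_\theta$. ∎

In the next lemma we set $\ell=+\infty$ on $[\pi/2,\pi)$.

**Lemma 8.** *Let $\rho$ be a qubit state with $\langle0|\rho|0\rangle=\cos^2u$, where $u\in[0,\pi/2)$, and let $\sigma=\operatorname{diag}(1,\lambda)$.*

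*(I) If $\lambda=0$, then $L_r[\theta]=r\,\ell(u+\theta)$. Also, $U_r[\theta]=r(\ell(u)-\ell(\theta))$ for $u\le\theta$, and $U_r[\theta]=\infty$ for $u>\theta$.*

*(II) As $\lambda\to\infty$, we have $U_r[\theta]\to-r\,\ell(u+\theta)$. For $u\le\theta$, we also have $L_r[\theta]\to r(\ell(\theta)-\ell(u))$.*

**Proof.** Let $\Pi=|0\rangle\langle0|$. Write $\psi=\cos u\,e_0+\sin u\,e_1$ with unit vectors satisfying $\Pi e_0=e_0$ and $\Pi e_1=0$. Put $n_1(Z)=\|\Pi Z\|_2$. Put $n_2(Z)=\|Z\|_2$ if $Z=\Pi Z$, and $n_2(Z)=\infty$ otherwise.

Since $n_1(Z)\ge\langle Z,e_0\rangle$, Lemma 1(b) and a rotation of $\psi$ towards $e_1$ give
$$
\min_{\mathcal B_\theta}n_1=\max\{\cos(u+\theta),0\}.
$$
If $Z=\Pi Z$, then $\langle Z,\psi\rangle\le\|Z\|_2\cos u$, with equality for positive multiples of $e_0$. Hence $\min_{\mathcal B_\theta}n_2$ equals $\cos\theta/\cos u$ for $u\le\theta$, and is infinite otherwise.

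All Schatten norms agree on matrices of rank one. For $\lambda=0$ we therefore have $N_\beta=n_1$ and $N_\alpha=n_2$, which proves (I).

As $\lambda\to\infty$, $N_\alpha$ tends to $n_1$ uniformly on the cap, while the continuous functions $N_\beta$ increase to $n_2$. In both cases the minima over the compact cap converge, which proves (II). ∎

**Proof of Theorem 6.** For (i), Lemma 7 and (5) give
$$
L_r[\theta]\le L_R[\theta]\le U_R[\phi]+R\,\ell(\theta+\phi)\le U_s[\phi]+R\,\ell(\theta+\phi).
$$
For (ii), insert (i) into (4):
$$
U_r[\theta]=\sup_u\{L_r[u]-r\,\ell(u+\theta)\}\le U_s[\phi]+\kappa_{R,r}(\phi,\theta).
$$
For (iii), insert (i) into (3):
$$
L_s[\phi]=\min_u\{U_s[u]+s\,\ell(u+\phi)\}\ge L_r[\theta]-\kappa_{R,s}(\theta,\phi).
$$
Here we may assume that $\kappa_{R,s}(\theta,\phi)$ is finite, as otherwise there is nothing to prove.

For (iv), use (3) to choose $u<\frac\pi2-\phi\le\theta$ with $L_s[\phi]=U_s[u]+s\,\ell(u+\phi)$. Lemma 7 then gives
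$$
U_r[\theta]\le U_s[u]+r\,\ell(u)-r\,\ell(\theta)\le L_s[\phi]+\kappa_{r,s}(0,\phi)-r\,\ell(\theta).
$$
For (v), Lemma 7 gives $L_r[u]\le L_s[\phi]+s\,\ell(u)-s\,\ell(\phi)$ for every $u<\frac\pi2-\theta\le\phi$. Inserting this into (4) proves the claim.

For optimality, use Lemma 8 with diagonal $\rho$. Normalising $\sigma$ shifts all divergences by the same amount, so it does not affect their differences. The following choices attain or approach $K$.

- If $r\ge s$, use family (I). Take $u=\phi$ in rows (i) and (ii). In rows (iii) and (iv), take the supremum over $u<\frac\pi2-\phi$.
- If $r\le s$, use family (II). Take $u=\theta$ in rows (i) and (iii). In rows (ii) and (v), take the supremum over $u<\frac\pi2-\theta$.

Finally, suppose that the condition on the angles fails. Family (I) then gives $D_a[\theta]=\infty$ and $D_b[\phi]<\infty$. To see this, take $u=\phi$ in rows (i) and (ii), $u=\frac\pi2-\theta$ in row (iii), and any $u\in(\theta,\frac\pi2-\phi)$ in rows (iv) and (v). ∎

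### B. Comparison with known inequalities

*Rényi bounds on $D^\varepsilon_{\max}$.* For $1<\alpha<\infty$ and $\varepsilon\in(0,1)$, row (ii) gives the optimal bound
$$
D_{\max}^\varepsilon(\rho\|\sigma)\le D_\alpha(\rho\|\sigma)+\kappa_{r_\alpha,1}(0,\arcsin\varepsilon). \tag{9}
$$
By Theorem 5, it also holds with $D_{\alpha,\mathbb M}$ on the right. For normalised smoothing, one takes the positive part of the right-hand side [1, Lemma 1].

The corresponding constant in [1] is $\frac1{\alpha-1}\log\frac1{\varepsilon^2}$. With $\theta=\arcsin\varepsilon$, every $u$ in the supremum defining $\kappa$ satisfies $\cos u>\varepsilon$ and $\cos(u+\theta)\le\cos u\cos\theta$. Our constant is therefore smaller by at least $\log\frac1{1-\varepsilon^2}$.

The gain persists as $\varepsilon\to0$. Substituting $\cos u=\varepsilon y$ reduces the supremum, in the limit, to that of $(y-1)^2/y^{2r_\alpha}$ over $y>1$. This is attained at $y=\alpha$, so
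$$
\kappa_{r_\alpha,1}(0,\arcsin\varepsilon)=\frac1{\alpha-1}\log\frac1{\varepsilon^2}-2\log\frac{\alpha^{\alpha/(\alpha-1)}}{\alpha-1}+o(1).
$$
For $\alpha=2$, the gain tends to four bits.

*Reversing inequality (1).* Row (iv) with $r=s=1$ gives, for $\varepsilon\in(0,1)$,
$$
H_{\max}^{\sqrt{1-\varepsilon^2}}(A|B)+\log\frac1{\varepsilon^2(1-\varepsilon^2)}\le H_{\min}^\varepsilon(A|B),
$$
with equality when both systems are trivial. This improves both the smoothing parameter and the constant in Dupuis's bound $H_{\max}^{\sqrt{1-\varepsilon^4}}\le H_{\min}^\varepsilon$, recorded in [7].

*Hypothesis testing.* It is asked in [1] how the purified-distance upper bound on $D_H$ in Theorem 12 there relates to the bound of the same form on $D_{\min}$ in [4]. The latter implies the former, because
$$
D_H^{\varepsilon}(\rho\|\sigma)\le D_{\min}^{\sqrt\varepsilon}(\rho\|\sigma) \tag{10}
$$
holds without an error term (cf. [8]). To prove (10), take a test $M$ with $c=\operatorname{Tr}M\rho\ge1-\varepsilon$ and put $Y=M\psi/\sqrt c$. Then $\|Y\|_2\le1$ and $\langle Y,\psi\rangle=\sqrt c$. The Cauchy–Schwarz inequality gives $\|\sqrt\sigma\,Y\|_1^2\le\operatorname{Tr}M\sigma$, as required.

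## VI. Inequivalences

### A. Independence from hypothesis testing

One might suspect that Theorem 3 and the equivalence of [1] describe the same information in two forms. For quantum states they do not.

**Proposition 9.**

*(a) There are two pairs of qubit states with the same profile of every order but different functions $\varepsilon\mapsto D_H^\varepsilon$.*

*(b) There are two pairs of qutrit states with the same function $\varepsilon\mapsto D_H^\varepsilon$ but different profiles of every order.*

**Proof.** For (a), take $\sigma=|0\rangle\langle0|$, and let $\rho$ be either $\mathbb 1/2$ or $|+\rangle\langle+|$. The profiles agree by Lemma 8(I), while $D_H^0$ equals $0$ and $1$ respectively.

For (b), take $\sigma=\frac16\operatorname{diag}(1,2,3)$ and
$$
\rho_1=\frac16\begin{pmatrix}2&0&\sqrt2\\0&2&0\\ \sqrt2&0&2\end{pmatrix},\qquad
\rho_2=\frac16\begin{pmatrix}2&1&0\\1&2&1\\0&1&2\end{pmatrix}.
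$$
For any $\Delta=\operatorname{diag}(\delta_1,\delta_2,\delta_3)$ and any real $x$, expanding the determinants gives
$$
\det(\Delta+x\rho_1)-\det(\Delta+x\rho_2)=\frac{x^2}{36}(\delta_1-2\delta_2+\delta_3). \tag{11}
$$
The right-hand side vanishes when $\Delta$ is a linear combination of $\mathbb 1$ and $\sigma$. So $\rho_1-\lambda\sigma$ and $\rho_2-\lambda\sigma$ have the same spectrum for every $\lambda$. The two pairs therefore share $\widetilde D^\varepsilon_{\max}$, and hence $D_H^\varepsilon$ by [1, Theorem 4].

Now fix an order $\beta<1$ of weight $r$, and put $T_j=\sigma^{\frac1{2r}}\rho_j\sigma^{\frac1{2r}}$. For $\Delta=\sigma^{-1/r}$ and $x>0$, the right-hand side of (11) is positive by strict convexity of $y\mapsto y^{-1/r}$. Thus
$$
\det(\mathbb 1+xT_1)>\det(\mathbb 1+xT_2)\qquad\text{for all }x>0.
$$
A change of variables shows that, for $T\geq0$,
$$
\int_0^\infty\ln\det(\mathbb 1+xT)\,x^{-1-\beta}\,dx=c_\beta\operatorname{Tr}T^\beta
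$$
with a constant $c_\beta\in(0,\infty)$. Hence $D_\beta(\rho_1\|\sigma)<D_\beta(\rho_2\|\sigma)$. The profiles of order $\beta$ differ, and by (3) so do those of the conjugate order. ∎

### B. A profile with no classical counterpart

The optimal type II error is a convex function of the type I error, and its piecewise linear interpolations are the error curves of classical pairs. Every function $\varepsilon\mapsto D_H^\varepsilon(\rho\|\sigma)$ is therefore a pointwise limit of classical ones.

Theorem 5 might suggest the same for $D_{\max}^\varepsilon$. However, the best measurement depends on $\varepsilon$, and this dependence can be seen in the profile.

**Theorem 10.** *There are full-rank qutrit states $\rho,\sigma$ for which no sequence of pairs $(p_n,q_n)$ of probability distributions on finite alphabets satisfies*
$$
D_{\max}^\varepsilon(p_n\|q_n)\to D_{\max}^\varepsilon(\rho\|\sigma)\qquad\text{for all }\varepsilon\in(0,1).
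$$
*The same holds with $D_{\min}^\varepsilon$ in place of $D^\varepsilon_{\max}$.*

**Proof.** Let $\mathcal C=\{\sqrt\sigma K:\|K\|_\infty\le1\}$, and define
$$
h(t):=\min_{Z\in t\mathcal C}\|\psi-Z\|_2^2,\qquad t>0. \tag{12}
$$
Set $m_{1/2}(\pi/2)=0$. The dual formula for the distance to a convex set gives
$$
\sqrt{h(t)}=\max_{\|Y\|_2\le1}\big\{\langle Y,\psi\rangle-tN_{1/2}(Y)\big\}
=\max_{0\le\theta\le\pi/2}\big\{\cos\theta-t\,m_{1/2}(\theta)\big\}.
$$
For $\theta\in(0,\pi/2)$, equation (3) reads
$$
m_{1/2}(\theta)=\max_{0\le u\le\frac\pi2-\theta}\frac{\cos(u+\theta)}{m_\infty(u)}.
$$
Both $m_{1/2}$ and $m_\infty$ are non-increasing. In either maximisation over an angle, round the angle up to a finite grid of positive angles with mesh $\delta$. This loses at most $\delta$ in the first case and at most $\delta/m_\infty(\frac\pi2-\theta)$ in the second. Pointwise convergence of either profile on $(0,\pi/2)$ therefore implies pointwise convergence of $h$.

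For a classical pair, the minimum in (12) is attained by a diagonal matrix, and
$$
h(t)=\sum_i\big(\sqrt{p_i}-t\sqrt{q_i}\big)_+^2.
$$
Its derivative is concave, so for $0<\delta<t$,
$$
h(t+2\delta)-3h(t+\delta)+3h(t)-h(t-\delta)\le0. \tag{13}
$$
This inequality survives pointwise limits.

In the Appendix we construct full-rank qutrit states and a point $t_0$ with the following properties. The function $h$ is continuously differentiable near $t_0$, smooth up to $t_0$ from each side, and satisfies $h''(t_0^+)>h''(t_0^-)$. At $t=t_0$, the left-hand side of (13) then equals
$$
\tfrac12\delta^2\big(h''(t_0^+)-h''(t_0^-)\big)+o(\delta^2),
$$
which is positive for small $\delta$. ∎

## Appendix: The qutrit example

Rescaling $\rho$ and $\sigma$ only rescales $h$ and its argument. We may therefore work with unnormalised positive definite matrices.

**An optimality condition.** Suppose that
$$
W,\Lambda\ge0,\qquad W\Lambda=0,\qquad(t+W)\,\sigma\,(t+W)=\rho+\Lambda. \tag{14}
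$$
Put $Z=t(t+W)^{-1}\psi$ and $Y=\psi-Z=WZ/t$. Then $ZZ^\dagger=t^2\sigma-\Lambda$, so $Z\in t\mathcal C$ and $\langle Y,Z\rangle=t\operatorname{Tr}W\sigma$.

For any $Z'\in t'\mathcal C$, the Cauchy–Schwarz inequality gives
$$
\langle Y,Z'\rangle\le\frac1t\sqrt{\operatorname{Tr}(WZZ^\dagger)\operatorname{Tr}(WZ'Z'^\dagger)}\le t'\operatorname{Tr}W\sigma.
$$
Since $\|\psi-Z'\|_2^2\ge2\langle Y,\psi-Z'\rangle-\|Y\|_2^2$, it follows that
$$
h(t')\ge\|Y\|_2^2-2(t'-t)\operatorname{Tr}W\sigma,
$$
with equality at $t'=t$. Consequently, if (14) has a solution $W(t)$ that is continuous on an interval, then on that interval
$$
h'(t)=-2\operatorname{Tr}W(t)\sigma. \tag{15}
$$

**The states.** For small $\eta>0$, take
$$
\sigma=\begin{pmatrix}1&2&9\\2&5&17\\9&17&83\end{pmatrix},\qquad
W_0=\operatorname{diag}(\eta,0,0),\qquad\Lambda_0=\operatorname{diag}(0,0,\eta^2),
$$
and let $\rho=(1+W_0)\sigma(1+W_0)-\Lambda_0$. The leading principal minors of $\sigma$ all equal $1$. Hence $\sigma>0$, and $\rho>0$ for small $\eta$. By construction, (14) holds at $t=1$.

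**Two branches of solutions.** Let $H$ be real symmetric and close to $H_0=\operatorname{diag}(\eta,0,-\eta^2)$. For $j\in\{1,2\}$, let $W_j(H)$ be the part of the spectral decomposition of $H$ belonging to its $j$ largest eigenvalues. Put $\Lambda_j(H)=W_j(H)-H$.

These maps are smooth and satisfy $W_j\Lambda_j=0$. For $j=1$, both matrices are positive semidefinite when the middle eigenvalue of $H$ is at most zero. For $j=2$, both are positive semidefinite when it is at least zero.

The derivative of $W_j$ at $H_0$ is entrywise multiplication by the matrix of divided differences
$$
C_j=\begin{pmatrix}1&1&\frac1{1+\eta}\\1&j-1&0\\ \frac1{1+\eta}&0&0\end{pmatrix}.
$$
Linearising the equation $(t+W_j(H))\,\sigma\,(t+W_j(H))=\rho+\Lambda_j(H)$ at $(1,H_0)$ gives
$$
X\sigma(1+W_0)+(1+W_0)\sigma X=C_j\circ\dot H-\dot H,\qquad X:=\mathbb 1+C_j\circ\dot H. \tag{16}
$$
The coefficients of this linear system extend continuously to $\eta=0$, where every entry of $C_j$ is $0$ or $1$.

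At $\eta=0$ the system is non-singular. Indeed, with $V=C_j\circ\dot H$, its homogeneous part is $V\sigma+\sigma V=V-\dot H$. The matrices $V$ and $V-\dot H$ have no non-zero entry in a common position. Pairing with $V$ gives $\operatorname{Tr}V\sigma V=0$, so $V=0$ and then $\dot H=0$.

The system is therefore non-singular for all small $\eta$. For each such $\eta>0$, the implicit function theorem gives smooth solutions $H_j(t)$ with $H_j(1)=H_0$.

**Evaluation.** At $\eta=0$, solving (16) amounts to finding $X$ such that $X-\mathbb 1$ vanishes where $C_j=0$ and $X\sigma+\sigma X$ vanishes where $C_j=1$. Then $\dot H=X-\mathbb 1-(X\sigma+\sigma X)$. Direct multiplication verifies the solutions
$$
X_1=\begin{pmatrix}42&-3&-4\\-3&1&0\\-4&0&1\end{pmatrix},\qquad
X_1\sigma+\sigma X_1=\begin{pmatrix}0&0&0\\0&-2&-1\\0&-1&94\end{pmatrix},
$$
$$
X_2=\frac1{13}\begin{pmatrix}576&-45&-54\\-45&18&0\\-54&0&13\end{pmatrix},\qquad
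X_2\sigma+\sigma X_2=\frac1{13}\begin{pmatrix}0&0&0\\0&0&14\\0&14&1186\end{pmatrix}.
$$
The middle eigenvalue of $H_j(t)$ has derivative $\dot H_{22}$ at $t=1$. As $\eta\to0$, this tends to $2$ for $j=1$ and to $5/13$ for $j=2$, so it is positive on both branches for small $\eta$.

Branch $1$ therefore satisfies (14) just below $t=1$, and branch $2$ satisfies it just above. Together they form a continuous solution. By (15), as $\eta\to0$,
$$
h''(1^+)-h''(1^-)\;\longrightarrow\;2\operatorname{Tr}\sigma X_1-2\operatorname{Tr}\sigma X_2=92-\frac{1186}{13}=\frac{10}{13}>0.
$$
Any sufficiently small $\eta>0$ thus gives, after normalisation, the states required in Theorem 10. ∎
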